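# Exact bias, variance and bandwidth range in the CLT for nonparametric regression with truncated, censored and dependent data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the Nadaraya-Watson (NW) and local linear (LL) estimators of a conditional mean proposed by Liang, de Uña-Álvarez and Iglesias-Pérez for left-truncated and right-censored data. They use a bandwidth $h$ for product-limit weights and a bandwidth $a$ for the regression. The central limit theorem of those authors contains an unspecified first-step error, whose bound is negligible only at rates slower than $n^{2/5}$. We identify this error whenever $a,h\to0$, $na\to\infty$ and $nh/\log n\to\infty$. We assume a bounded response confined to an interval with positive at-risk probability, two continuous derivatives in the covariate, bounded joint densities for pairs of covariates, and α-mixing coefficients $O(k^{-\lambda})$ with $\lambda>2$. The first step contributes an explicit bias $b_1h^2+b_2/(nh)$ and a Gaussian term governed by $\lim h/a$. If $b_1b_2\ne0$ and $na^5=O(1)$, the LL estimator has a centred normal limit, after subtraction of its usual bias, if and only if $(a/n)^{1/2}\ll h\ll(na)^{-1/4}$.

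**Keywords:** Asymptotic normality; two-step smoothing; small bandwidth bias; truncated and censored data; α-mixing.

## 1. INTRODUCTION

Regression of a lifetime $Y$ on a real covariate $X$ often aims at a function $m(x)=E(\phi(Y)|X=x)$ with $\phi$ known. Truncated moments and the conditional distribution function are of this form. When lifetimes are incompletely observed, one can replace $\phi(Y_i)$ by a weighted response with the same conditional mean and smooth the result. If censoring or truncation depends on $X$, estimating the weights takes a smoothing step of its own. The estimator then has two bandwidths, $h=h_n$ for the weights and $a=a_n$ for the regression.

El Ghouch and Van Keilegom (2008) followed this approach for censored α-mixing data. Truncated data were treated by Ould-Saïd and Lemdani (2006) and Liang et al. (2009). For the left-truncated and right-censored (LTRC) model, NW and LL estimators were introduced by Liang, de Uña-Álvarez and Iglesias-Pérez (2011). We call that paper LUI, and our comparisons refer to it. See Liang et al. (2015) for the journal version and Liang and Iglesias-Pérez (2018) for a weighted variant. The theorems of LUI state that

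$$(na)^{1/2}\big\{\hat m(x)-m(x)-a^2b+o_p(a^2)+O_p\big((\log n/(nh))^{1/2}+h^2\big)\big\}\tag{1}$$

is asymptotically normal, for a constant $b$. This determines the law of $\hat m(x)$ only if $a\log n=o(h)$ and $nah^4\to0$. These conditions exclude $h=a$, and they exclude the optimal order $a\asymp n^{-1/5}$.

Other estimators reach the optimal order. Linton et al. (2011) integrate a conditional product-limit estimator directly, assuming a twice differentiable hazard. Sandqvist (2024) and Wang et al. (2024) use doubly robust transformations, with independent observations and sample splitting. These results do not describe the first-step error in (1).

This paper replaces the $O_p$ term in (1) by an exact expansion, valid for all bandwidths with $na\to\infty$ and $nh/\log n\to\infty$. It yields the limit law at the rate $n^{2/5}$. When the two bias constants are nonzero, it also yields a necessary and sufficient condition on $h$ for the first-step bias to be negligible. The mixing exponent may be any $\lambda>2$, with no link to the bandwidths. For a suitable small $h$ and kernels, we further show that Hölder continuity of order above $1/3$ suffices for everything except $m$.

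The phenomena involved have precedents in other models. Estimated weights change the variance in Hirano et al. (2003) and Abrevaya et al. (2015). A ratio of two bandwidths enters the limit in Olma (2021). Biases of order $1/(nh)$ were found for root-$n$ semiparametric estimators with independent data by Cattaneo and Jansson (2018). The main work here is to obtain such a term exactly for product-limit weights under slow α-mixing, where uniform rates for the first step are too crude. Section 2 defines the estimators, Section 3 states the results, and Sections 4 and 5 contain the proofs.

We now describe the model. Given $X=s$, the lifetime $Y$, the truncation time $T$ and the censoring time $W$ have distribution functions $F(\cdot|s)$, $L(\cdot|s)$ and $G(\cdot|s)$. Put $Z=\min(Y,W)$ and $\delta=I(Y\le W)$, and let $H(\cdot|s)$ be the conditional distribution function of $Z$. A subject is sampled only if $T\le Z$, which has probability $\theta(s)$ given $X=s$.

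The data $\zeta_i=(X_i,Z_i,T_i,\delta_i)$ form a stationary sequence. Its marginal law $P$ is that of $\zeta=(X,Z,T,\delta)$ given $T\le Z$. From now on, expectations involving $\zeta$ refer to $P$, and $v$ is the density of $X$ under $P$ (written $v^*$ in LUI). Dependence is measured by

$$\alpha(k)=\sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(\zeta_i,i\le j),\ B\in\sigma(\zeta_i,i\ge j+k),\ j\ge1\}.$$

## 2. ESTIMATORS

Let $\mathcal T=[\tau_0,\tau]$, where $\phi$ vanishes outside $\mathcal T$ and $F(\tau_0|s)=0$ for the covariate values considered. The symbol $\int_{\tau_0}^y$ denotes integration over $(\tau_0,y]$. For $y\in\mathcal T$ put

$$R(y)=I(T\le y\le Z),\qquad N(y)=\delta I(\tau_0<Z\le y),\qquad e(\zeta)=(1,R,N),$$

and define $e_0(s)=v(s)E(e(\zeta)|X=s)=(v(s),r(\cdot,s),q(\cdot,s))$. Let $A=-\log(1-F)$. Under (B2) below,

$$r(y,s)=v(s)C(y|s),\qquad C(y|s)=\frac{L(y|s)(1-H(y|s))}{\theta(s)},\qquad q(dy,s)=r(y,s)A(dy|s).$$

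The weight $w(y,s)=(1-F(y|s))/C(y|s)$ therefore satisfies $\int\phi(y)w(y,s)q(dy,s)=v(s)m(s)$.

For a kernel $K$, let $\omega_j(s)=K((s-X_j)/h)/(nh)$ and $\hat e(s)=(\hat v,\hat r,\hat q)(s)=\sum_j\omega_j(s)e(\zeta_j)$. The product-limit estimator of Iglesias-Pérez and González-Manteiga (1999) and the estimated weight are

$$1-\hat F(y|s)=\prod_{j:Z_j\le y}\Big(1-\frac{\delta_j\omega_j(s)}{\hat r(Z_j,s)}\Big),\qquad \hat w(y,s)=\frac{\hat v(s)(1-\hat F(y|s))}{\hat r(y,s)},$$

with the convention $0/0=0$. Set $\hat Y_i=\delta_i\phi(Z_i)\hat w(Z_i,X_i)$.

Let $\Lambda$ be a second kernel, and write $\Omega_a=a^{-1}\Omega(\cdot/a)$ for any function $\Omega$. The estimators of LUI are

$$\hat m_{NW}(x)=\frac{\sum_i\Lambda_a(X_i-x)\hat Y_i}{\sum_i\Lambda_a(X_i-x)}$$

and the minimizer $(\hat m_{LL}(x),\hat m'_{LL}(x))$ of $\sum_i\{\hat Y_i-\beta_0-\beta_1(X_i-x)\}^2\Lambda_a(X_i-x)$. For a signed kernel, take the solution of the normal equations.

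## 3. MAIN RESULTS

Fix $x$ and a neighbourhood $\mathcal U$ of $x$, and let $\mu_j=\int u^j\Lambda(u)du$. We use the following assumptions.

**(B1)** $K$ is a Lipschitz density with bounded support and mean zero. $\Lambda$ is bounded with bounded support, and $\mu_0=1$, $\mu_1=0$, $\mu_2\neq0$.

**(B2)** For $s\in\mathcal U$, the variables $Y,T,W$ are independent given $X=s$ before truncation, $F(\cdot|s)$ and $G(\cdot|s)$ are continuous, the restriction of $L(\cdot|s)$ to $\mathcal T$ is continuous, and $F(\tau_0|s)=0$. Also $v(x)L(\tau_0|x)(1-H(\tau|x))>0$. The function $\phi$ is bounded, measurable and zero outside $\mathcal T$.

**(B3)** The function $m$ is twice continuously differentiable on $\mathcal U$. The following maps are continuous on $\mathcal U$: $v$; $\theta$; $s\mapsto L(\cdot|s)$ and $s\mapsto G(\cdot|s)$ in supremum norm on $\mathcal T$; and $s\mapsto F(\cdot|s)$ in total variation on $\mathcal T$.

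**(B3′)** Condition (B3) holds, and these five maps are twice continuously differentiable.

**(B4)** The pairs $(X_1,X_{j+1})$, $j\ge1$, have uniformly bounded densities on $\mathcal U^2$.

**(B5)** $\alpha(k)=O(k^{-\lambda})$ for some $\lambda>2$.

**(B6)** $a,h\to0$, $na\to\infty$, $nh/\log n\to\infty$, and $h/a\to\rho\in[0,\infty]$.

Condition (B2) is the support condition of LUI, taken uniformly near $x$. The limit $\rho$ always exists along subsequences. We do not need the conditions (A5) and (A7) of LUI, which link the bandwidths to the mixing rate and force $\lambda>3$. Nor do we need their condition $na^3\to\infty$.

An omitted covariate argument means evaluation at $x$, and $E_s$ denotes expectation given $X=s$. Define

$$\xi(y)=1-\frac{R(y)}{C(y)}-\int_{\tau_0}^y\frac{dN-R\,dA}{C},\qquad \Gamma_L(y)=\frac1{L(y)}\int_{\tau_0}^y\frac{L\,dA}{C},$$

$$\chi=\delta\phi(Z)w(Z)-m(x),\qquad \eta=\int\phi(y)\xi(y)\,dF(y).$$

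Here $\chi$ is the regression error with known weights, and $\eta$ is the effect of one observation on the estimated weights. The bias constants are

$$b_1=\frac{\int z^2K(z)dz}{2v(x)}\,\frac{d^2}{ds^2}\{v(s)E_s\eta\}\Big|_{s=x},$$

$$b_2=\frac1{v(x)}\int\phi\,\Big\{\Big(K(0)-\int K^2\Big)\Big(1-\frac1C+\Gamma_L\Big)-\frac{K(0)}{C}\Big\}\,dF.$$

Put $\Omega^\rho(u)=\int\Omega(u+\rho z)K(z)dz$ for $\rho<\infty$, and $\Omega^\infty=0$. With $\Lambda_j(u)=u^j\Lambda(u)$, let $\mathbf V_\rho$ be the matrix with entries

$$V_{jk}=\int E_x\big[\{\Lambda_j(u)\chi+\Lambda_j^\rho(u)\eta\}\{\Lambda_k(u)\chi+\Lambda_k^\rho(u)\eta\}\big]du,\qquad j,k\in\{0,1\}.$$

Finally, let $\Sigma(\rho)=V_{00}/v(x)$ and $\mathbf S=\mathrm{diag}(1,\mu_2)$.

**Theorem 1.** *Assume (B1), (B2), (B3′) and (B4)–(B6). Then*

$$\hat m_{NW}(x)-m(x)=a^2\mu_2\Big(\frac{m''}2+\frac{m'v'}{v}\Big)+b_1h^2+\frac{b_2}{nh}+\frac{\mathcal N_n}{\sqrt{na}}+o_p\Big(a^2+h^2+\frac1{nh}\Big),$$

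*where $\mathcal N_n\xrightarrow{\mathcal D}N(0,\Sigma(\rho))$.*

**Theorem 2.** *Under the assumptions of Theorem 1,*

$$\begin{pmatrix}\hat m_{LL}(x)-m(x)\\ a\{\hat m_{LL}'(x)-m'(x)\}\end{pmatrix}=\frac{a^2m''}{2}\begin{pmatrix}\mu_2\\ \mu_3/\mu_2\end{pmatrix}+\Big(b_1h^2+\frac{b_2}{nh}\Big)\begin{pmatrix}1\\0\end{pmatrix}+\frac{\mathbf N_n}{\sqrt{na}}+o_p\Big(a^2+h^2+\frac1{nh}\Big),$$

*where $\mathbf N_n\xrightarrow{\mathcal D}N(0,v(x)^{-1}\mathbf S^{-1}\mathbf V_\rho\mathbf S^{-1})$.*

For $\rho=\infty$ the variances are those of LUI. To describe the other bandwidths, write

$$\mathcal Z_n=(na)^{1/2}\{\hat m_{LL}(x)-m(x)-a^2\mu_2m''(x)/2\}.$$

**Corollary 1.** *Let the assumptions of Theorem 1 hold, with $na^5=O(1)$.*

*(i) If $nh^2/a\to\infty$ and $nah^4\to0$, then $\mathcal Z_n\xrightarrow{\mathcal D}N(0,\Sigma(\rho))$. The first condition is necessary if $b_2\ne0$, and the second is necessary if $b_1\neq0$.*

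*(ii) If $nah^4\to c<\infty$ and $nh^2/a\to\infty$, then $\mathcal Z_n\xrightarrow{\mathcal D}N(b_1c^{1/2},\Sigma(\rho))$.*

*(iii) If $nh^2/a\to c\in(0,\infty)$, then $\mathcal Z_n\xrightarrow{\mathcal D}N(b_2c^{-1/2},\Sigma(0))$. If $nh^2/a\to0$, then $nh\{\hat m_{LL}(x)-m(x)\}\to b_2$ in probability.*

*(iv) If $\phi\ge0$, $m(x)>0$ and $K(0)\ge\int K^2$, then $b_2\le-m(x)v(x)^{-1}\int K^2<0$.*

The kernel condition in (iv) holds whenever $K$ is maximal at zero. For $a\asymp n^{-1/5}$, the range in (i) is $n^{-3/5}\ll h\ll n^{-1/5}$, and the variance there is $\Sigma(0)$. Part (ii) covers $h=a$. Near the lower end of the range, little smoothness is needed.

**Theorem 3.** *Assume (B1)–(B5), and let the five maps in (B3) be Hölder continuous of order $\gamma\in(1/3,1]$. Let $K$ be symmetric and $\Lambda$ of bounded variation. If $a\asymp n^{-1/5}$ and $h=n^{-3/5}\log n$, then $\mathcal Z_n\xrightarrow{\mathcal D}N(0,\Sigma(0))$.*

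**Remark 1.** Let $g(u)=\phi(u)(1-F(u))-\int_u^\tau\phi\,dF$. By Fubini's theorem, $\psi:=\chi+\eta=\int g\,(dN-R\,dA)/C$. Hence $\Sigma(0)=v^{-1}\int\Lambda^2\int g^2dA/C$, the variance of a conditional product-limit integral (compare Linton et al., 2011). Given $X=x$, $Z=y$ and $\delta=1$, the variable $T$ has distribution function $L(\cdot)/L(y)$. Using this to compute $E_x\psi\chi$ gives

$$v\{\Sigma(\rho)-\Sigma(0)\}=E_x\eta^2\int(\Lambda-\Lambda^\rho)^2-2E_x(\psi\eta)\int\Lambda(\Lambda-\Lambda^\rho),$$

$$E_x(\psi\eta)=-\int\frac{g(u)}{C(u)}\int_u^\tau\phi(y)\Big(1-\frac{L(u)}{L(y)}\Big)dF(y)\,dA(u).$$

Since $\int\Lambda\Lambda^\rho\le\int\Lambda^2$, the variance is smallest at $\rho=0$ if there is no truncation. The same holds if $\phi$ is nonnegative and nonincreasing on $\mathcal T$, because then $g\ge0$.

Truncation can reverse this order. Take no censoring, $L$ strictly increasing and $\phi=L$ on $\mathcal T$, so that $\chi=\theta(x)I(Z\le\tau)-m(x)$. As $\tau$ increases to the right endpoint of $F$, we get $\Sigma(\infty)\to0$, while $\liminf\Sigma(0)>0$ by Fatou's lemma.

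**Remark 2.** LUI assume that the second derivatives in (B3′) are bounded rather than continuous. In that case the proof gives Theorems 1 and 2 with the $b_1h^2$ term replaced by a nonrandom $O(h^2)$ term in each coordinate. We do not claim that the thresholds $\lambda>2$ and $\gamma>1/3$ are best possible.

## 4. AUXILIARY LEMMAS

In this section (B1)–(B6) hold and $n$ is large. The sign $\lesssim$ hides constants that do not depend on $n$, or on the particular sets and functions within the stated bounds. After shrinking $\mathcal U$, the functions $v(s)$ and $L(\tau_0|s)(1-H(\tau|s))$ are bounded, and bounded away from zero, on $\mathcal U$. So is $r$ on $\mathcal T\times\mathcal U$. Put

$$\nu=n\min(a,h),\qquad \beta=1/2-1/\lambda,\qquad \varepsilon=\beta/10 .$$

By passing to subsequences, we may assume that one of two cases holds for all $n$.

- *Case I:* $na\le\nu^{3/2}$.
- *Case II:* $na>\nu^{3/2}$. Then $\nu=nh$, $h<\nu^{-1/2}$ and $a/h>\nu^{1/2}$.

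Fix a bounded measurable function $\Omega$ with bounded support, and $c_*$ such that $\Omega$ and $K$ vanish outside $(-c_*,c_*)$. Divide $[x-c_*a,x+c_*a)$ into $M=\lceil na/\nu\rceil$ equal half-open intervals $J$, called blocks. Their length is of order $\nu/n\le h$. Let $s_J$ be the left endpoint of $J$, and let $J^+$ be the $c_*h$-neighbourhood of $J$.

The first lemma uses the Lindeberg method in the telescoping form of Rio (1995). For a related kernel CLT, see Bosq et al. (1999).

**Lemma 1.** *Let $\ell\le1\le n\ell$, and let $\mathcal I\subset\mathcal U$ have Lebesgue measure $\lesssim\ell$. Let $f$ take values in $\mathbb R^d$, $d\le4$, with $|f(\zeta)|\lesssim I(X\in\mathcal I)$. Put $\mathbb G(f)=(n\ell)^{-1/2}\sum_i\{f(\zeta_i)-Ef\}$. Then $E|\mathbb G(f)|^2\lesssim1$.*

*If $\mathcal N$ is centred Gaussian with covariance $\ell^{-1}\mathrm{Cov}f(\zeta)$, and the second and third derivatives of $\Psi\in C^3(\mathbb R^d)$ are bounded by $c_\Psi$, then*

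$$|E\Psi(\mathbb G(f))-E\Psi(\mathcal N)|\lesssim c_\Psi\{\ell^{2\beta}+(n\ell)^{-1/2}\}.$$

*Proof.* Let $i<k$. Let $U$ be a function of $\zeta_1,\dots,\zeta_i$ with $|U|\lesssim I(X_i\in\mathcal I)+\ell$, and let $U'$ be a function of $\zeta_k$ with $|U'|\lesssim I(X_k\in\mathcal I)+\ell$. By (B4), (B5) and the covariance inequality for bounded variables,

$$|\mathrm{Cov}(U,U')|\lesssim\min\{\ell^2,\alpha(k-i)\},\qquad\sum_{j\ge1}\min\{\ell^2,\alpha(j)\}\lesssim\ell^{1+2\beta}.\tag{2}$$

This gives the variance bound.

Let $z_k$ be the summands of $\mathbb G(f)$ and $S_k$ their partial sums. Let $g_k$ be independent centred Gaussian vectors with the covariance of $z_k$, independent of the data. Put $\Psi_k(u)=E\Psi(u+g_{k+1}+\dots+g_n)$. The difference to be bounded is $\sum_kE\{\Psi_k(S_{k-1}+z_k)-\Psi_k(S_{k-1}+g_k)\}$. By Taylor's formula, its $k$th term is

$$\mathrm{Cov}(\Psi_k'(S_{k-1}),z_k)+\tfrac12\mathrm{Cov}(\Psi_k''(S_{k-1}),z_k\otimes z_k)+O(c_\Psi n^{-1}(n\ell)^{-1/2}),$$

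with summation over coordinates. Write $\Psi_k'(S_{k-1})=\Psi_k'(0)+\sum_{i<k}\{\Psi_k'(S_i)-\Psi_k'(S_{i-1})\}$, and likewise for $\Psi_k''$. The $i$th increment is $O(c_\Psi|z_i|)$. By (2), both covariances are $O(c_\Psi\ell^{2\beta}/n)$. Sum over $k$. ∎

In Case II with $\ell=h$, the error in Lemma 1 is $O(c_\Psi\nu^{-\beta})$. Take $\Psi(u)=u^2\Psi_0(u/\nu^\varepsilon)$, where $\Psi_0$ is smooth, lies in $[0,1]$, vanishes on $[-1/2,1/2]$ and equals one outside $(-1,1)$. For real $f$ this gives

$$E\,\mathbb G(f)^2I(|\mathbb G(f)|>\nu^\varepsilon)\lesssim\nu^{-\beta}\qquad\text{(Case II)}.\tag{3}$$

For a random variable $\varrho\ge0$, write $\varrho\preceq t$ if $\varrho\lesssim t(\nu^\varepsilon+\varrho')$, where $E\varrho'^2\lesssim1$ in Case I and $E\varrho'^2\lesssim\nu^{-\beta}$ in Case II. Thus $|\mathbb G(f)|\preceq1$ for $\ell\in\{h,\nu/n\}$. By Minkowski's inequality, such bounds can be added, and they are preserved by quadratic means over a parameter.

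Define $p\in(1,2)$ by $1/p=1/2+\varepsilon$. For a function $g$ on $\mathcal T$, let

$$\|g\|=\sup|g|+\sup_{y_0<\dots<y_k}\Big(\sum_j|g(y_j)-g(y_{j-1})|^p\Big)^{1/p}.$$

This norm is submultiplicative, and it is at most $\sup|g|$ plus the total variation of $g$. The Love-Young inequality (Young, 1936; Dudley and Norvaiša, 2011, Chapter 3) states that, for right-continuous $g$ of bounded variation,

$$\Big\|\int_{\tau_0}^{\,\cdot}f\,dg\Big\|\le c_p\|f\|\,\|g\|.\tag{4}$$

The use of this norm for statistical functionals is due to Dudley (1992). The next lemma is a local, dependent counterpart of the bound of Qian (1998). The device of random signs is taken from Rio (2017, Chapter 1).

**Lemma 2.** *Let $\ell\in\{h,\nu/n\}$, let $f$ be real and as in Lemma 1, and let $V\in\{T,Z\}$. Then*

$$g(y)=(n\ell)^{-1}\sum_i\{f(\zeta_i)I(V_i\le y)-Ef(\zeta)I(V\le y)\}$$

*satisfies $\|g\|\preceq\nu^{-1/2+\varepsilon}$. The same holds with strict inequalities.*

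*Proof.* We may take $f\ge0$. The measure $\ell^{-1}P(X\in\mathcal I,V\in dy)$ has bounded mass and no atoms in $(\tau_0,\tau]$. Bisect this interval repeatedly into cells of equal mass, up to a level $l_0$ with $2^{l_0}\asymp n\ell$. Let $g_{lk}$ be the increments of $g$ over the cells of level $l$, and put $\varrho_l=(\sum_kg_{lk}^2)^{1/2}$.

Now $\varrho_l$ is the quadratic mean of $\sum_k\sigma_kg_{lk}$ over all choices of signs $\sigma_k$. Each such sum has the form $(n\ell)^{-1/2}\mathbb G(f_\sigma)$ with $|f_\sigma|\le f$. Hence $\varrho_l\preceq(n\ell)^{-1/2}$. The same bound holds for $|g(\tau_0)|$.

Every interval $(y',y]$ is a disjoint union of at most two cells of each level and at most two pieces of cells of level $l_0$. The total variation of $g$ on the $k$th cell of level $l_0$ is at most $|g_{l_0k}|+O(2^{-l_0})$. The inequalities of Minkowski and Hölder now give

$$\|g\|\lesssim|g(\tau_0)|+\sum_{l\le l_0}2^{l\varepsilon}\varrho_l+2^{l_0(1/p-1)}\preceq(n\ell)^{-1/2+\varepsilon},$$

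and $n\ell\ge\nu$. For strict inequalities, take left limits and bound the value at $\tau_0$ separately. ∎

**Lemma 3.** *For some $c_1>0$, the event $\mathcal E_n$ that $\hat r(y,s)\ge c_1$ for all $y\in\mathcal T$ and $|s-x|\le c_*a$ has probability tending to one.*

*Proof.* The kernel $K$ is bounded away from zero on some interval. So there are $O(1/h)=O(n)$ intervals $B\subset\mathcal U$, of length of order $h$, such that for each $s$ we have $K((s-\cdot)/h)\gtrsim1$ on one of them. Call an observation a hit if $X\in B$, $T\le\tau_0$ and $Z\ge\tau$. A hit has probability $\gtrsim h$. It suffices to show that each $B$ has $\gtrsim nh$ hits with probability $1-o(1/n)$.

Take $k=\lceil\frac12\log_2n\rceil$ stretches of $n'=\lfloor n/(2k)\rfloor$ consecutive indices, separated by gaps of length $n'$. By (B6), $n'h\to\infty$. A stretch fails if it has fewer than half its expected number of hits. By Lemma 1 and Chebyshev's inequality, this has probability at most $\pi_n=O(1/(n'h))\to0$. The probability that at least $k/2$ stretches fail is therefore at most

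$$2^k\{\pi_n^{k/2}+k\alpha(n')\}=o(1/n).$$

Otherwise there are $\gtrsim kn'h\asymp nh$ hits. ∎

Call a function $k(\zeta,\zeta')$ *separable with mass $c$* on $J^+$ if $k=\int f_z(\zeta)g_z(\zeta')\pi(dz)$, where $|f_z|,|g_z|\le I(X\in J^+)$ and $\pi$ is a measure of mass at most $c$. Masses add under sums and multiply under products.

Call $k$ *admissible* if it is a sum of a bounded number of terms of two kinds. A term of the first kind is separable with bounded mass. A term of the second kind is such a function multiplied by the indicator of an inequality, strict or not, between some $V\in\{T,Z\}$ and $V'\in\{T',Z'\}$, and by $I(V\in(\tau_0,\tau])$ or $I(V'\in(\tau_0,\tau])$. Put

$$\tilde k(\zeta,\zeta')=k(\zeta,\zeta')-\int k(\zeta,\cdot)dP-\int k(\cdot,\zeta')dP+\iint k\,dP\,dP,\qquad U(k)=\frac1\nu\sum_{i\ne j}\tilde k(\zeta_i,\zeta_j).$$

**Lemma 4.** *In Case II, if $k_J$ is admissible on $J^+$ for each block $J$, with uniform bounds, then $M^{-1}\sum_JU(k_J)\to0$ in $L^1$.*

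*Proof.* Divide $(\tau_0,\tau]$ into $O(\nu^2)$ intervals $B$ with $P(X\in J^+,V\in B)\lesssim h\nu^{-2}$ for $V=T$ and $V=Z$. Number these intervals, together with the two remaining half-lines, in increasing order. Replace each inequality between $V$ and $V'$ by the strict inequality between their numbers. This gives $k_J=k_J'+k_J''$, with

$$|k_J''|\lesssim c_J:=I(X,X'\in J^+)\sum_{V,V'}\sum_BI(V\in B,V'\in B).$$

An indicator that two labels are equal is the mean of $\sigma_{\text{label}}\sigma_{\text{label}'}$ over independent random signs. So $c_J$ is separable with mass 4. Two numbers can be compared through the first binary digit at which they differ, and agreement of the earlier digits is an equality of labels. So $k_J'$ is separable with mass $O(\log\nu)$.

We have $\iint c_J\,dP\,dP\lesssim h^2\nu^{-2}$. By separability and (2),

$$Ec_J(\zeta_i,\zeta_j)\lesssim h^2\nu^{-2}+\min\{h^2,\alpha(|i-j|)\}.$$

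Hence $E|U(k_J'')|\lesssim\nu^{-1}+h^{2\beta}\to0$.

Next let $f,g$ be bounded by $I(X\in J^+)$, and put $c(f,g)=h^{-1}\mathrm{Cov}(f(\zeta),g(\zeta))$. Lemma 1, applied to the diagonal terms, gives

$$U(f\otimes g)=\mathbb G(f)\mathbb G(g)-c(f,g)+O_{L^1}(\nu^{-1/2}).$$

Choose a smooth function $t$, with its first three derivatives bounded uniformly in $n$, such that $t(u)=u$ for $|u|\le\nu^\varepsilon$ and $|t(u)|\le\min(|u|,2\nu^\varepsilon)$. By (3) and the Cauchy-Schwarz inequality,

$$U(f\otimes g)=\Upsilon(f,g)+O_{L^1}(\nu^{-\beta/2}),\qquad \Upsilon(f,g)=t(\mathbb G(f))\,t(\mathbb G(g))-c(f,g).$$

Let $f',g'$ belong to a block $J'$. Apply Lemma 1 to $(f,g,f',g')$, with $\mathcal I=J^+\cup J'^+$ and $c_\Psi\lesssim\nu^{4\varepsilon}$. For the Gaussian vector, removing $t$ costs less than any power of $1/\nu$. The formula for Gaussian fourth moments then gives

$$E\,\Upsilon(f,g)\Upsilon(f',g')=c(f,f')c(g,g')+c(f,g')c(g,f')+O(\nu^{4\varepsilon-\beta}).$$

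The covariances on the right are always $O(1)$, and they are $O(h)$ if $J^+\cap J'^+=\emptyset$. Each $J^+$ meets a bounded number of the others. Integrating over the representations of the $k_J'$, we obtain

$$E\Big|M^{-1}\sum_JU(k_J')\Big|\lesssim\log\nu\,\big\{\nu^{-\beta/2}+(M^{-1}+h^2+\nu^{4\varepsilon-\beta})^{1/2}\big\}.$$

This tends to zero because $M>\nu^{1/2}$ and $h<\nu^{-1/2}$. ∎

## 5. PROOFS OF THE MAIN RESULTS

For a triple $e=(v,r,q)$ define

$$\Phi(e)(y)=\frac v{r(y)}\exp\Big(-\int_{\tau_0}^y\frac{dq}r\Big),$$

so that $w(\cdot,s)=\Phi(e_0(s))$. Put $\bar e(s)=(\bar v,\bar r,\bar q)(s)=E\hat e(s)$ and $\bar w(\cdot,s)=\Phi(\bar e(s))$. By (B3), $\bar e(s)\to e_0(x)$ uniformly for $|s-x|\le c_*a$. Here $r$ carries the supremum norm and $q$ the total variation norm. Define the nonrandom quantity

$$d_n(\Omega)=\int\Omega_a(s-x)\int\phi(y)\{\bar w(y,s)-w(y,s)\}\,q(dy,s)\,ds.$$

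**Proposition 1.** *Under (B1)–(B6),*

$$\frac1n\sum_i\Omega_a(X_i-x)\{\hat Y_i-m(X_i)\}=d_n(\Omega)+\frac{vb_2}{nh}\int\Omega+\frac{\mathcal N_n(\Omega)}{\sqrt{na}}+o_p\Big(\frac1{nh}+\frac1{\sqrt{na}}\Big),$$

*where $\mathcal N_n(\Omega)$ is linear in $\Omega$ and asymptotically $N\big(0,\,v\int E_x\{\Omega(u)\chi+\Omega^\rho(u)\eta\}^2du\big)$.*

*Proof.* **Step 1: one bound for each block.** Fix $J$. Let $Q_n$ be the measure on $J\times(\tau_0,\tau]$ with mass $\nu^{-1}\Omega((X_i-x)/a)\delta_i\phi(Z_i)$ at each $(X_i,Z_i)$ in this set. Let $Q=EQ_n$, which has bounded total variation. Then

$$\frac1n\sum_i\Omega_a(X_i-x)\hat Y_i=\frac\nu{na}\sum_J\int\hat w\,dQ_n,\qquad \frac{\nu}{na}\asymp\frac1M.\tag{5}$$

Put $\Delta(s)=\hat e(s)-\bar e(s)$ and $O_t(y)=(Q_n-Q)\big((J\cap[t,\infty))\times(\tau_0,y]\big)$. The norm of a triple is the sum of the norms of its components. Define

$$D=\nu^{-1/2}+\varrho_J+\|\Delta(s_J)\|+\|O_{s_J}\|+\Big(\frac1{|J|}\int_J\{\|h\Delta'(t)\|^2+\|O_t\|^2\}\,dt\Big)^{1/2},$$

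where

$$\varrho_J=\frac1\nu\Big|\sum_i\{I(X_i\in J)-P(X\in J)\}\Big|+\frac1{nh}\Big|\sum_i\{I(X_i\in J^+)-P(X\in J^+)\}\Big|.$$

The derivative $\Delta'$ exists almost everywhere, and $h\Delta'$ has the form of $\Delta$ with the bounded kernel $K'$. Since $R(y)=I(T\le y)-I(Z<y)$, Lemmas 1 and 2 give $D\preceq\nu^{-1/2+\varepsilon}$. Thus $D\lesssim D_1+D_2$, with $D_1=\nu^{-1/2+2\varepsilon}$ and $D_2=\nu^{-1/2+\varepsilon}\varrho'$. Using $D^2\min(D,1)\lesssim D_1^3+D_2^2$, we get, uniformly in $J$,

$$\begin{aligned}&ED^2\lesssim\nu^{-1+4\varepsilon}=o((na)^{-1/2})&&\text{in Case I},\\ &ED^2\min(D,1)\lesssim\nu^{-3/2+6\varepsilon}+\nu^{-1+2\varepsilon-\beta}=o(1/\nu)&&\text{in Case II}.\end{aligned}\tag{6}$$

Since $|J|\lesssim h$, we have $\sup_{s\in J}\|\Delta(s)\|\lesssim D$. The total variation of $Q_n$ is $\lesssim1+D$. If $g(y,s)$ is Lipschitz in $s$, write $g(y,s)=g(y,s_J)+\int_JI(t\le s)\partial_tg(y,t)dt$. Then (4) and the Cauchy-Schwarz inequality give

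$$\Big|\int g\,d(Q_n-Q)\Big|\lesssim D\Big\{\|g(\cdot,s_J)\|+\Big(\frac1{|J|}\int_J\|h\partial_tg(\cdot,t)\|^2dt\Big)^{1/2}\Big\}.\tag{7}$$

**Step 2: expansion of the weights.** For triples $e_j=(v_j,r_j,q_j)$ define, at the base point $\bar e(s)$,

$$\kappa_1(e_1)(y)=\frac{v_1}{\bar v}-\frac{r_1(y)}{\bar r(y)}-\int_{\tau_0}^y\frac{dq_1}{\bar r}+\int_{\tau_0}^y\frac{r_1\,d\bar q}{\bar r^2},$$

$$\kappa_2(e_1,e_2)(y)=-\frac{v_1v_2}{2\bar v^2}+\frac{r_1(y)r_2(y)}{2\bar r(y)^2}+\int_{\tau_0}^y\frac{r_1\,dq_2}{\bar r^2}-\int_{\tau_0}^y\frac{r_1r_2\,d\bar q}{\bar r^3}.$$

The components of $\bar e(s)$ and $h\bar e'(s)$ are bounded in supremum and in total variation, and $\bar v,\bar r\gtrsim1$. By (4), $\kappa_1$ and $\kappa_2$ are therefore bounded linear and bilinear maps for $\|\cdot\|$. So are their $s$-derivatives multiplied by $h$. Put

$$\Xi(y,s)=\sum_j\frac{\delta_jI(\tau_0<Z_j\le y)\,\omega_j(s)^2}{\bar r(Z_j,s)^2},$$

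$$g_1=\bar w\kappa_1(\Delta),\qquad g_2=\bar w\{\kappa_2(\Delta,\Delta)+\tfrac12\kappa_1(\Delta)^2-\tfrac12\Xi\}.$$

Because $\nu^{-1/2}\le D$, we have $\|\Xi\|+\|h\partial_s\Xi\|\lesssim(1+D)/\nu\lesssim D^2$. Hence $\|g_j\|\lesssim D^j$, and (7) gives

$$\Big|\int g_j\,d(Q_n-Q)\Big|\lesssim D^{j+1},\qquad j=1,2.\tag{8}$$

Suppose that $D\le c_0$, for a small constant $c_0$. Expanding $1/(\bar r+\hat r-\bar r)$ in a geometric series and using (4), we find

$$\log\Phi(\hat e)=\log\bar w+\kappa_1(\Delta)+\kappa_2(\Delta,\Delta)+O(D^3),$$

uniformly on $J\times\mathcal T$. Also $\omega_j\lesssim1/\nu$ and $\sum_j\omega_j\lesssim1$. Expanding the logarithm of each factor of $1-\hat F$ gives

$$\log\hat w=\log\Phi(\hat e)-\tfrac12\Xi+O(D/\nu+\nu^{-2}).$$

Therefore $\hat w-\bar w=g_1+g_2+O(D^3)$ uniformly. Set

$$V_J=\int g_1\,d(Q_n-Q)+\int g_2\,dQ,$$

so that $|V_J|\lesssim D^2$ for every value of $D$. By (8),

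$$\Big|\int(\hat w-\bar w)\,dQ_n-\int g_1\,dQ-V_J\Big|\lesssim D^2\min(D,1).\tag{9}$$

If $D>c_0$, then (9) still holds on $\mathcal E_n$. Indeed, there $0\le\hat w\lesssim\hat v\lesssim1+D$, so each term on the left is $O(D^2)$.

Combining (5), (6), (9) and Lemma 3,

$$\frac1n\sum_i\Omega_a(X_i-x)\hat Y_i=\frac\nu{na}\sum_J\Big\{\int\bar w\,dQ_n+\int g_1dQ+V_J\Big\}+o_p\Big(\frac1{nh}+\frac1{\sqrt{na}}\Big).\tag{10}$$

**Step 3: the quadratic terms.** We claim that

$$\frac\nu{na}\sum_JV_J=\frac{vb_2}{nh}\int\Omega+o_p\Big(\frac1{nh}+\frac1{\sqrt{na}}\Big).\tag{11}$$

In Case I, both the left side and $1/(nh)$ are $o_p((na)^{-1/2})$, by (6). Consider Case II. Write $e=e(\zeta)$, $e'=e(\zeta')$ and $K_s=K((s-X)/h)$, and let $K_s'$ here denote $K((s-X')/h)$. Then

$$\nu V_J=\frac1\nu\sum_{i,j}\tilde k_J(\zeta_i,\zeta_j)-\frac1\nu\sum_ik_J^0(\zeta_i),$$

where

$$\begin{aligned}k_J(\zeta,\zeta')={}&I(X\in J,\ Z>\tau_0)\,\Omega\Big(\frac{X-x}a\Big)\delta\phi(Z)K\Big(\frac{X-X'}h\Big)[\bar w\kappa_1(e')](Z,X)\\ &+\int K_sK_s'\,\big[\bar w\{\kappa_2(e,e')+\tfrac12\kappa_1(e)\kappa_1(e')\}\big](y,s)\,Q(ds,dy),\\ k_J^0(\zeta)={}&\frac12\int K_s^2\,\bar w(y,s)\frac{N(y)}{\bar r(Z,s)^2}\,Q(ds,dy).\end{aligned}$$

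We check that $k_J$ is admissible. The second line is an integral of products, except for the factor $R(Z')=I(T\le Z')-I(Z<Z')$ in the third term of $\kappa_2$. That factor occurs only with $Z'\in(\tau_0,\tau]$.

In the first line, $Z\in(\tau_0,\tau]$. The functions $K((X-X')/h)$ and $1/\bar r(Z',X)$ are Lipschitz in $X/h$, so they are separated by the formula used for (7). The last term of $\kappa_1$ is separable because $\bar q(\cdot,s)$ has a bounded density with respect to the measure $h^{-1}\int_{J^+}q(\cdot,t)dt$, which has bounded mass. The remaining factors are $I(T'\le Z)$, $I(Z'<Z)$ and $I(Z'\le Z)$.

Lemma 4 now removes the terms with $i\ne j$. On the diagonal,

$$|\tilde k_J(\zeta,\zeta)-k_J(\zeta,\zeta)|\lesssim hI(X\in J^+)+h^2,$$

which contributes $O_{L^1}(h)$ to $\nu V_J$. By Lemma 1, the remaining diagonal sum is within $O_{L^2}(\nu^{-1/2})$ of its mean. Hence

$$\nu\cdot\frac ha\sum_JV_J=\frac1a\sum_JE\{k_J(\zeta,\zeta)-k_J^0(\zeta)\}+o_p(1).\tag{12}$$

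To evaluate this mean, note that $\kappa_1(e)\to\xi/v$ uniformly, and $\kappa_2(e,e)$ converges uniformly to its value at the base point $e_0(x)$. For $u\le y$ in $\mathcal T$,

$$P(T\le u,Z\ge y|X=s)=\frac{L(u|s)(1-H(y|s))}{\theta(s)},$$

$$P(T\le u,Z\in dy,\delta=1|X=s)=P(T\le u,Z\ge y|X=s)\,A(dy|s).\tag{13}$$

All conditional second moments of $(R,N)$ are determined by these expressions. By (B3), the moments needed here and in Step 4 are therefore continuous in $s$, uniformly in $y$.

The first line of $k_J$ thus contributes $K(0)E_x\{\delta\phi(Z)w(Z)\xi(Z)\}\int\Omega$ in the limit. When $\delta=1$,

$$\xi(Z)=1-\frac2{C(Z)}+\int_{\tau_0}^Z\frac{I(T\le u)\,dA(u)}{C(u)}.$$

By (13), this contribution is

$$K(0)\int\Omega\int\phi\,(1-2/C+\Gamma_L)\,dF.\tag{14}$$

The second line of $k_J$, together with $-k_J^0$, contributes $\int K^2\int\Omega\int\phi(y)E_x\Theta(y)\,dF(y)$, where

$$\Theta(y)=-\frac12+\frac{R(y)}{2C(y)^2}+\int_{\tau_0}^y\frac{R\,dN-R\,dA}{C^2}+\frac{\xi(y)^2}2-\frac12\int_{\tau_0}^y\frac{dN}{C^2}.$$

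Put $\Gamma(y)=\int_{\tau_0}^ydA/C$ and $\mathcal M(y)=\int_{\tau_0}^y(dN-R\,dA)/C$. From (13),

$$E_x\mathcal M(y)=0,\qquad E_x\mathcal M(y)^2=\Gamma(y),\qquad E_xR(y)\mathcal M(y)=-C(y)\Gamma_L(y).$$

Hence $E_x\xi^2=1/C-1+\Gamma-2\Gamma_L$. The third term of $\Theta$ has mean zero and the last has mean $-\Gamma/2$. So

$$E_x\Theta=-(1-1/C+\Gamma_L).$$

Adding this contribution to (14) shows that (12) tends to $vb_2\int\Omega$. This proves (11).

**Step 4: the linear terms.** Put $u=(X-x)/a$, $\rho_n=h/a$ and

$$\eta_{n,s}(\zeta)=\int\phi(y)\,[\bar w\kappa_1(e(\zeta))](y,s)\,q(dy,s).$$

Then $\eta_{n,s}\to\eta$ uniformly in $\zeta$ and in $|s-x|\le c_*a$. Define

$$f_{n1}=\Omega(u)\{\delta\phi(Z)\bar w(Z,X)-m(X)\},\qquad f_{n2}=\int\Omega(u+\rho_nz)K(z)\,\eta_{n,X+hz}(\zeta)\,dz.$$

Subtract $n^{-1}\sum_i\Omega_a(X_i-x)m(X_i)$ from the first two terms on the right of (10). Since $a^{-1}Ef_{n1}=d_n(\Omega)$, the result is exactly $d_n(\Omega)+(na)^{-1/2}\mathcal N_n(\Omega)$, where

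$$\mathcal N_n(\Omega)=(na)^{-1/2}\sum_i\{(f_{n1}+f_{n2})(\zeta_i)-E(f_{n1}+f_{n2})\}.$$

If $\rho<\infty$, then $f_{n1}+f_{n2}$ vanishes unless $|X-x|\lesssim a$. It equals $\Omega(u)\chi+\Omega^{\rho_n}(u)\eta+o(1)$ uniformly. Translation is continuous in $L^2$, so $\Omega^{\rho_n}\to\Omega^\rho$ in $L^2$. Hence $a^{-1}\mathrm{Var}(f_{n1}+f_{n2})$ converges to the stated variance. Lemma 1, with $\ell=a$ and $\Psi$ a sine or cosine, gives the normal limit.

If $\rho=\infty$, then $|f_{n2}|\lesssim a/h$ and $f_{n2}$ vanishes unless $|X-x|\lesssim h$. By Lemma 1, its contribution to $\mathcal N_n(\Omega)$ is $O_p((a/h)^{1/2})=o_p(1)$. The preceding argument then applies to $f_{n1}$ alone. ∎

**Proof of Theorems 1 and 2.** The map $\Phi$ is smooth near $e_0(x)$ when $r$ and the image carry the supremum norm and $q$ carries the total variation norm. Let $\mathcal L_s$ be the derivative at $e_0(s)$ of $e\mapsto\int\phi\,\Phi(e)\,q(dy,s)$. Then

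$$\int\phi\,(\bar w-w)\,q(dy,s)=\mathcal L_s(\bar e(s)-e_0(s))+O(|\bar e(s)-e_0(s)|^2),\tag{15}$$

where $|\cdot|$ refers to these norms. Moreover, $\mathcal L_x(e(\zeta))=\eta$, and hence $\mathcal L_x(e_0(s))=v(s)E_s\eta$.

By (B1) and (B3′), $\bar e(s)-e_0(s)=\frac12h^2e_0''(x)\int z^2K+o(h^2)$, uniformly for $|s-x|\le c_*a$. Therefore

$$d_n(\Omega)=vb_1h^2\int\Omega+o(h^2).$$

With bounded second derivatives only, (15) gives $d_n(\Omega)=O(h^2)$, as stated in Remark 2.

By Lemma 1, $n^{-1}\sum_i(\Lambda_j)_a(X_i-x)\to v\mu_j$ in probability, for each $j\ge0$. The sum $n^{-1}\sum_i\Lambda_a(X_i-x)\{m(X_i)-m(x)\}$ has mean $a^2\mu_2(vm''/2+v'm')+o(a^2)$ and standard deviation $O(a(na)^{-1/2})$. Proposition 1 with $\Omega=\Lambda$ now proves Theorem 1.

The left side in Theorem 2 equals $(v\mathbf S+o_p(1))^{-1}$ times the vector with coordinates

$$\frac1n\sum_i(\Lambda_j)_a(X_i-x)\big[\{\hat Y_i-m(X_i)\}+\{m(X_i)-m(x)-m'(x)(X_i-x)\}\big],\qquad j=0,1.$$

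The second brace contributes $a^2vm''\mu_{j+2}/2+o_p(a^2)$. Apply Proposition 1 to the first, noting that $\int\Lambda_0=1$ and $\int\Lambda_1=0$. Joint normality follows from the linearity of $\mathcal N_n$ and the Cramér-Wold device. ∎

**Proof of Corollary 1.** Put $t_n=(nah^4)^{1/2}$ and $t_n'=(a/(nh^2))^{1/2}$. By Theorem 2, $\mathcal Z_n$ is the sum of an asymptotically $N(0,\Sigma(\rho))$ variable and

$$t_n(b_1+o_p(1))+t_n'(b_2+o_p(1)).$$

The two terms cannot cancel. If $t_n\gtrsim1$ along a subsequence, then $h\gtrsim n^{-1/4}$ and $t_n'\to0$ along it. If $t_n'\gtrsim1$, then $h\lesssim n^{-1/2}$, $t_n\to0$ and $h/a\to0$. Parts (i)–(iii) follow.

For (iv), monotonicity of $G$ gives

$$\Gamma_L(y)=\frac{\theta(x)}{L(y)}\int_{\tau_0}^y\frac{dF}{(1-F)^2(1-G)}\le\frac{\theta(x)}{L(y)(1-G(y))(1-F(y))}=\frac1{C(y)}.$$

Since $C\le1$, the expression in braces in $b_2$ is at most $K(0)-\int K^2-K(0)=-\int K^2$. ∎

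**Proof of Theorem 3.** We use a symmetrization similar to the one that Giné and Nickl (2008) apply to the integrated squared density. Both $e_0(s)$ and $\mathcal L_s$ are Hölder of order $\gamma$ in $s$. Also $\mathcal L_s(e_0(s))=0$, because $\Phi$ is homogeneous of degree zero. So $B(s,t)=\mathcal L_s(e_0(t))$ satisfies $B(s,t)=O(|s-t|^\gamma)$ and

$$B(s,t)+B(t,s)=(\mathcal L_s-\mathcal L_t)(e_0(t)-e_0(s))=O(|s-t|^{2\gamma}).$$

Let $\Omega$ have bounded variation. By (15) and the symmetry of $K$,

$$\begin{aligned}d_n(\Omega)&=\iint K_h(s-t)\,\Omega_a(s-x)B(s,t)\,ds\,dt+O(h^{2\gamma})\\ &=\frac12\iint K_h(s-t)\{\Omega_a(s-x)-\Omega_a(t-x)\}B(s,t)\,ds\,dt+O(h^{2\gamma})\\ &=O(h^{1+\gamma}/a+h^{2\gamma}).\end{aligned}$$

For the stated bandwidths and $\gamma>1/3$, this bound and $1/(nh)$ are both $o(n^{-2/5})$, and $\rho=0$. The proof of Theorem 2 used (B3′) only to evaluate $d_n$. The rest of that proof therefore applies and gives the result. ∎
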